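# Constrained Monotonic Neural Networks Need Exponential Size to Match One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with non-negative weights and a mix of convex and concave activations are monotone by construction and can approximate every continuous monotone function. On benchmarks they also need very few parameters, which suggests that the guarantee is free. We show that it can be exponentially expensive. There is a monotone $f:[0,1]^d\to[0,1]$, computed by an ordinary ReLU network with one hidden layer and polynomially many neurons, such that every constrained network with error at most $1/2-\delta$ has size $2^{d^{\Omega(1)}}$. Its depth, weight magnitudes and monotone activations are unrestricted, and the constant $1/2$ already has error $1/2$. We then turn to arbitrary designs. An efficiently evaluable monotone architecture that approximates all such targets with polynomial overhead exists if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Under a nondeterministic exponential time hypothesis, every architecture needs size $2^{d/\mathrm{polylog}\,d}$, which nearly matches a lookup table.

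**Keywords:** monotonicity · deep learning · lower bounds

## 1 Introduction

A model used for lending, pricing or diagnosis is often required to be *monotone*: $f(x)\le f(y)$ whenever $x\le y$ coordinatewise. Ordinary training does not ensure this. There are two ways to obtain a guarantee:

1. **Construction.** The architecture is restricted so that every choice of parameters gives a monotone function.
2. **Regularization and certification.** An ordinary network is trained with a penalty and then proved monotone, at a high computational cost.

Runje and Shankaranarayana [1] made a strong case for the first route. They combine non-negative weights with a convex activation and its point reflection, and they match certified networks on benchmarks with far fewer parameters. Such networks are now known to be universal. This leaves the question of size. If a small ordinary network happens to be monotone, can a small network that is monotone by construction do the same job? If their layer cannot, can a better one?

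We answer both questions in the negative, already for targets with one hidden layer. Our contributions are the following:

1. We turn every robustly unsatisfiable constraint system into a monotone ReLU network with one hidden layer. The network is monotone *because* the system is unsatisfiable (Theorem 3).
2. We prove unconditionally that one such network requires size $2^{d^{\Omega(1)}}$ from constrained networks of any depth, even to beat a constant predictor by a fixed margin. Min-max networks and deep lattice networks are included (Theorem 8).
3. We prove that no efficiently evaluable monotone architecture has polynomial overhead unless the polynomial hierarchy collapses, and we identify the exact assumption needed (Theorem 10 and Corollary 11).

## 2 Related work

### 2.1 Monotonicity by construction

Sign constraints go back to Archer and Wang [2]. Min-max networks [3, 4], deep lattice networks [5], the layer of [1] and its refinement by Sartor et al. [6] all compose operations that are individually monotone. Theorem 8 applies to all of these. Other designs, such as a Lipschitz network plus a linear term [7], have non-monotone parts and are covered by Theorem 10.

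### 2.2 Monotonicity by regularization

Trained networks can be checked with MILP or SMT solvers [8, 9]. Deciding monotonicity of a given ReLU network is $\mathsf{coNP}$-complete; see [10]. This alone does not limit what an architecture can approximate, because a non-monotone network may agree with a simple monotone one at every point we can find.

### 2.3 Universal approximation and size

Universality was established in [4], in constant depth for threshold units by Mikulincer and Reichman [11], and for one-sided saturating activations in [6].

The closest earlier lower bound is also in [11]. Monotone *threshold* networks need size $e^{d^{\alpha}}$ for an extension of Tardos's function [12], which is computed by simulating a general polynomial-time algorithm. Lower bounds for monotone real circuits [13, 14, 15] allow arbitrary monotone activations, but do not provide targets with one hidden layer. The bounds of [16, 17] concern convex activations only. To our knowledge, no superpolynomial bound was known for a one-hidden-layer target against unbounded depth, or against all architectures.

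Our proof of Theorem 8 follows the gate-by-gate removal of exceptional inputs used in [13, 14, 15]. It borrows blockwise dense sets from [18], their use with Fourier decay from [19], and the pseudo-distribution for parity equations from [20, 21]. The point-line correlation used below is familiar in cryptography as oblivious linear evaluation. The new ingredients are its use in Theorem 3 and the two-sided argument of Lemmas 5 and 6.

## 3 Monotone networks with one hidden layer

We start with an example. Suppose that $a,b,z\in[0,1]$ are statistics of the input, where $a$ is non-increasing and $b,z$ are non-decreasing. We want a monotone output that is high at $(0,0,0)$ and low at $(0,0,1)$.

- No function that is monotone in $(-a,b,z)$ on the whole cube can do this.
- Suppose, however, that for some small $\kappa,\gamma>0$ no input has its statistics in
$$O=\{(a,b,z): a+b<\kappa,\ 2\gamma<z<3\gamma\}.$$
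- Let $\psi$ be smooth and non-decreasing, equal to $0$ for $z\le2\gamma$ and to $1$ for $z\ge3\gamma$. Put
$$\Phi_0(a,b,z)=-(1-\psi(z))\,a+\psi(z)(b-\kappa)+\tfrac{\kappa}{2}(z+b-a).\tag{1}$$
Outside $O$, each of $-\partial_a\Phi_0$, $\partial_b\Phi_0$ and $\partial_z\Phi_0$ is at least $\kappa/2$. Yet $\Phi_0(0,0,0)=0$ and $\Phi_0(0,0,1)=-\kappa/2$.

Thus monotonicity can rest on the fact that a region is never visited. We will arrange for a visit to yield a nearly satisfying assignment of a constraint system. Proofs not given in the main text are in Appendix A.

**Definition 1 (Shallow monotone network).** The class $\mathcal S_d(k)$ consists of the monotone functions $f:[0,1]^d\to[0,1]$ computed by a ReLU network with one hidden layer of at most $d^k$ neurons. Weights and biases may have either sign, and are fractions with numerator and denominator at most $d^k$ in absolute value.

### 3.1 Encoding a constraint system

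Fix an integer $\Delta\ge1$ and $0<\eta\le1$. Put $\gamma=\eta/(10\Delta^2)$ and $D=\lceil2/\gamma^2\rceil$.

**Definition 2 (Constraint system).** A *system* has $n$ Boolean variables and $m$ constraints. Every constraint involves between $1$ and $\Delta$ variables, and every variable occurs in between $1$ and $\Delta$ constraints. It is *$\eta$-unsatisfiable* if every assignment violates at least $\eta m$ constraints.

We write $C$ both for a constraint and for its set of variables. Notice that $n\le\Delta m$.

**Lemma 1.** For every $n$ there is a set $H\subseteq[n]\times[n]$ of *links* such that:

- every $i\in[n]$ occurs between $1$ and $D$ times in each of the two positions;
- $H$ meets $I\times J$ whenever $|I|,|J|\ge\gamma n$.

Fix such an $H$. Choose a finite alphabet $\Sigma$, a map $\star:\Sigma\times\Sigma\to\{0,1\}$, applied coordinatewise to vectors, and a field $\mathbb F$ with $q$ elements that is identified as a set with $\Sigma\times\Gamma$ for some $\Gamma$. The *symbol* of a field element is its $\Sigma$-component. A *line* always means a non-vertical line in $\mathbb F^2$.

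**Definition 3 (Encoding).** The $d$ input coordinates are divided into blocks. Each constraint $C$ has a block indexed by $\Sigma^C$, and each link $h$ has a block indexed by $\mathbb F^2$. We identify a Boolean input with a set $S$ of coordinates, with parts $S_C$ and $S_h$.

A *seed* is an element $\omega=((r_i)_i,(\alpha_h,u_h)_h)$ of $\Omega=\Sigma^n\times(\Gamma\times\mathbb F)^H$. It determines two Boolean inputs:

| | block $C$ | block $h=(i,j)$ |
|---|---|---|
| $x^+(\omega)$ | $\{r_C\}$ | the point with abscissa $(r_i,\alpha_h)$ and ordinate $u_h$ |
| $x^-(\omega)$ | $\{a\in\Sigma^C: a\star r_C\text{ satisfies }C\}$ | the line with slope $(r_j,\alpha_h)$ and intercept $u_h$ |

For a real function $g$, let $\bar g$ be $g$ clipped to $[0,1]$. With $\omega$ uniform, its *advantage* is
$$\operatorname{adv}(g)=\mathbb E\,\bar g(x^+(\omega))-\mathbb E\,\bar g(x^-(\omega)).$$

### 3.2 Building the network from three statistics

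Call a link $h$ *crowded* in $S$ if $|S_h|\ge2$. Define $P_h,Q_h\subseteq\Sigma$ as follows:

| $S_h$ | $P_h$ | $Q_h$ |
|---|---|---|
| empty | $\emptyset$ | $\emptyset$ |
| one point | {symbol of its abscissa} | $\emptyset$ |
| crowded, contained in a line | $\Sigma$ | {symbol of its slope} |
| any other set | $\Sigma$ | $\Sigma$ |

Two points lie on at most one line, so both sets are well defined and grow with $S$. Put $P_i=\bigcap_{h=(i,\cdot)}P_h$ and $Q_j=\bigcup_{h=(\cdot,j)}Q_h$, and define three kinds of bits:

- $A_C=1$ if $S_C\cap\prod_{i\in C}P_i=\emptyset$;
- $B_C=1$ if $a\star b$ violates $C$ for some $a\in S_C$ and $b\in\prod_{j\in C}Q_j$;
- $Z_i=1$ if all links $(i,\cdot)$ are crowded.

Let $A,B,Z$ be their respective averages. Then $A$ is non-increasing in $S$, while $B$ and $Z$ are non-decreasing. At $x^+(\omega)$ we have $A=B=Z=0$. At $x^-(\omega)$ we have $B=0$ and $Z=1$.

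**Lemma 2.** If the system is $\eta$-unsatisfiable and $\gamma\le Z(S)\le4\gamma$, then $A(S)+B(S)\ge\eta/2$.

This supplies the unvisited region of the example. The resulting function can be extended to the real cube and flattened into one hidden layer.

**Theorem 3.** For every $\delta\in(0,1/2)$ there are $k$ and $n_0$, depending only on $\delta,\eta,\Delta$, with the following property. For every encoding of an $\eta$-unsatisfiable system with $n\ge n_0$, some $f\in\mathcal S_d(k)$ satisfies
$$f(x^+(\omega))\ge1-\delta/2\quad\text{and}\quad f(x^-(\omega))\le\delta/2\qquad\text{for all }\omega.$$

Consequently,
$$|g-f|\le\tfrac12-\delta\quad\Longrightarrow\quad\operatorname{adv}(g)\ge\delta.\tag{2}$$
For (2) it suffices that the error bound holds on average over the equal mixture of $x^+(\omega)$ and $x^-(\omega)$.

## 4 Lower bounds

### 4.1 Constrained neural networks

**Definition 4 (Monotone circuit).** A *monotone circuit* is a sequence of gates. Each gate applies an arbitrary monotone real function to at most three inputs or earlier gates. Its size is the number of gates.

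A weighted sum with non-negative weights, a minimum or a maximum takes one gate per incoming connection. Any monotone activation takes one gate. A multilinear lattice with $2^p$ monotone vertex values takes $O(2^p)$ gates of the form $(x,a,b)\mapsto(1-\bar x)\min(a,b)+\bar xb$. So the networks of [1–6], with all inputs constrained, are monotone circuits of size linear in their number of connections and parameters.

We now choose a specific system. For a set $T$ of equations over $\mathbb F_2$, let $\partial T$ be the set of variables that occur in an odd number of them.

**Lemma 4.** Let $W$ be a positive integer and $n=10^7W$. There is a $\frac1{10}$-unsatisfiable system of $m=2n$ equations over $\mathbb F_2$, with five variables per equation and ten equations per variable, such that
$$|\partial T|\ge|T|\quad\text{whenever }|T|\le24W.\tag{3}$$

Let $W$ be large, $\Delta=10$ and $\eta=1/10$. Call the variables and links *sites*. Their number $N$ satisfies $2n\le N\le(D+1)n$, so $N/W=O(1)$. Put
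$$M=2(4N)^{N/W},\qquad\varepsilon=(16N^6)^{-N/W},$$
and let $t$ be the least integer with $(2M)^6\,2^{-t/6}\le\varepsilon$. Encode the system with $\Sigma=\mathbb F_2^t$, with $\star$ the inner product, and with $q=2^{3t}$. Since $t=O(\log W)$, we have $d=W^{O(1)}$.

The seed space $\Omega$ is a product with one factor per site. A set $K$ of sites is *closed* if it contains both endpoints of each of its links. A *$K$-fibre* is the set of all seeds with prescribed values on $K$. A *rectangle* is a product of two sets of seeds.

**Definition 5 (Spread set).** Let $K$ be closed. A nonempty subset $E$ of a $K$-fibre $\Lambda$ is *$K$-spread* if, for every closed $K'\supseteq K$ and every $K'$-fibre $\Lambda'\subseteq\Lambda$,
$$\frac{|E\cap\Lambda'|}{|\Lambda'|}\le(2M)^{|K'\setminus K|}\,\frac{|E|}{|\Lambda|}.$$

A pair of seeds $(\omega,\omega')$ defines the assignment $z=r\star r'$. Let $\chi_T$ be $+1$ or $-1$ according as $z$ violates an even or odd number of equations in $T$. Call a link *incident* if its point in $x^+(\omega)$ lies on its line in $x^-(\omega')$. Put
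$$\mathcal T_K=\{T:|T|\le12W,\ \partial T\subseteq K\}.$$

**Definition 6 (Consistent pair).** A pair is *consistent on* a closed set $K$ if every link in $K$ is incident and $\chi_T=1$ for all $T\in\mathcal T_K$.

Consistency depends only on the values of the two seeds on $K$. An inconsistent pair remains inconsistent when $K$ grows.

**Lemma 5.** Let $K$ be closed with $|K|\le2W$, and let $X_0,Y_0$ be $K$-spread. Suppose that $X_0\times Y_0$ is partitioned into at most $N^{6N}$ rectangles, each labelled by a closed set of at most $6W$ sites on which all its pairs are inconsistent. Then the pairs in $X_0\times Y_0$ are inconsistent on $K$.

**Lemma 6.** Let $X,Y\subseteq\Omega$, $g^+:X\to\mathbb R$ and $g^-:Y\to\mathbb R$. There are $X'\subseteq X$ and $Y'\subseteq Y$, each obtained by removing at most $2^{-W}|\Omega|$ seeds, and a partition of $X'\times Y'$ into at most $N^{2N}$ rectangles such that:

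- each rectangle is labelled by a closed set of at most $2W$ sites;
- if $(\omega,\omega')$ has label $K$, then the $K$-fibres of $\omega$ and $\omega'$ contain $K$-spread sets $X_0\subseteq X$ and $Y_0\subseteq Y$, with $g^+\ge g^+(\omega)$ on $X_0$ and $g^-\le g^-(\omega')$ on $Y_0$.

Together, these lemmas shrink labels from $6W$ sites back to $2W$ after every gate. This is why depth plays no role.

**Lemma 7.** Every monotone circuit of size $s$ has advantage at most $1/M+s\,2^{-W}$.

*Proof.* For an input or gate $g$, write $g^\pm(\omega)=g(x^\pm(\omega))$. Call $g$ *local* on $X\times Y$ if this set has a partition into at most $N^{2N}$ rectangles, labelled by closed sets of at most $2W$ sites, such that every pair with $g^+(\omega)>g^-(\omega')$ is inconsistent on its label. Locality survives shrinking $X$ and $Y$.

Every input is local on $\Omega\times\Omega$, with one rectangle. If it belongs to block $C$, then $g^+>g^-$ implies that $z$ violates $C$, and we use the label $C$. If it belongs to block $h$, then $g^+>g^-$ implies that $h$ is not incident, and we use $h$ with its endpoints.

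Suppose that the arguments of a gate $g$ are local on $X\times Y$, and apply Lemma 6. Take $(\omega,\omega')\in X'\times Y'$ with $g^+(\omega)>g^-(\omega')$, and let $K,X_0,Y_0$ be as in that lemma. Then $g^+>g^-$ throughout $X_0\times Y_0$. Since the gate is monotone, at each of these pairs the same strict inequality holds for one of its arguments.

Intersect the partitions of the at most three arguments, and label each cell by the union of its labels. Restricted to $X_0\times Y_0$, this partition satisfies the hypothesis of Lemma 5. Hence $(\omega,\omega')$ is inconsistent on $K$, and $g$ is local on $X'\times Y'$.

After all gates have been processed, the output $g$ is local on some $X\times Y$, where each side omits at most an $s2^{-W}$ fraction of $\Omega$. For $y\in[0,1]$, consider $X\cap\{g^+>y\}$ and $Y\cap\{g^-\le y\}$. If both had measure at least $1/M$, both would be $\emptyset$-spread. Lemma 5 would make their pairs inconsistent on $\emptyset$, which is impossible because $\mathcal T_\emptyset=\{\emptyset\}$ by (3). So one of them has measure below $1/M$, and in either case
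$$\Pr[g^+>y]-\Pr[g^->y]\le1/M+s2^{-W}.$$
Integrating over $y\in[0,1]$ completes the proof. ∎

**Theorem 8.** There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1/2)$ there is $k$ such that, for all large $d$, some $f\in\mathcal S_d(k)$ cannot be approximated within $1/2-\delta$ by any monotone circuit of size less than $2^{d^c}$. The same holds for the mean absolute error under a distribution that polynomial-size circuits can sample.

*Proof.* Take $f$ from Theorem 3. By (2) and Lemma 7, an approximating circuit has size at least $(\delta-1/M)2^W$. The encoding uses at most $W^{c_0}$ inputs for an absolute constant $c_0$. Given $d$, take $W=\lfloor d^{1/c_0}\rfloor$ and pad with unused inputs, set to zero in $x^\pm$. ∎

### 4.2 Arbitrary architectures

One might hope to escape Theorem 8 with a design whose parts are not monotone. The next definition makes no assumption about how the guarantee is obtained.

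**Definition 7 (Monotone architecture).** A *monotone architecture* assigns a monotone function $g_\theta:[0,1]^d\to\mathbb R$ to every $d$ and every binary string $\theta$. There must be Boolean circuits of size $\mathrm{poly}(d,|\theta|,p)$ that, given $\theta$ and a point $x$ with $p$-bit coordinates, compute $g_\theta(x)$ within $2^{-p}$. The *size* of the model is $|\theta|$.

Certified networks are included. There, $\theta$ holds a network and an efficiently checkable proof of its monotonicity, and $g_\theta=0$ if the proof is invalid.

We now use the smallest encoding: $\Sigma=\mathbb F=\mathbb F_2$, with $\Gamma$ a single point and $\star$ addition. Then $d=O(n)$.

**Lemma 9.** With this encoding, if the system is satisfiable, then $\operatorname{adv}(g)\le0$ for every monotone $g$.

*Proof.* Let $z$ satisfy the system. Given $\omega$, put $r'=r+z$ and $u'_h=u_h+r_ir'_j$ for $h=(i,j)$. The map $\omega\mapsto\omega'$ is a bijection of $\Omega$, and $x^+(\omega)\le x^-(\omega')$ in every block. ∎

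So the parameters of a model with positive advantage are a proof of unsatisfiability, and that proof can be checked by sampling.

**Theorem 10.** There is an absolute constant $b$ such that for every $\delta\in(0,1/2)$ there is $k$ with the following property. Suppose that a monotone architecture approximates every $f\in\mathcal S_d(k)$ within $1/2-\delta$ with size at most $s(d)$, for all large $d$, where $s$ is non-decreasing. Then unsatisfiable 3-CNF formulas with $L$ clauses are recognized by nondeterministic circuits of size polynomial in $L$ and $s(O(L\log^bL))$.

**Corollary 11.** Fix $\delta$ and the corresponding $k$. The following are equivalent:

1. Some monotone architecture represents every monotone rational ReLU network on $[0,1]^d$ exactly, with size polynomial in $d$ and its description length.
2. Some monotone architecture approximates every member of $\mathcal S_d(k)$ within $1/2-\delta$ with size polynomial in $d$.
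3. $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.

Moreover, suppose that unsatisfiability of 3-CNF formulas with $L$ clauses has no nondeterministic circuits of size $2^{o(L)}$. Then every monotone architecture needs size greater than $2^{d/\log^{b+1}d}$ for the approximation task in item 2, for infinitely many $d$.

Item 3 implies that the polynomial hierarchy collapses [22]. The last assumption is a non-uniform nondeterministic exponential time hypothesis; compare [23]. The exponent it gives is optimal up to logarithmic factors. Indeed, members of $\mathcal S_d(k)$ are $d^{O(1)}$-Lipschitz, so the grid construction of [11] approximates them with size $2^{O(d\log d)}$.

### 4.3 Scope of the results

These are worst-case results for many monotone features. They do not conflict with the experiments of [1], which have at most eight. The constant $c$ in Theorem 8 is very small, and we have not optimized it. We make no claim about average error under the uniform distribution.

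## A Detailed proofs

### Proof of Lemma 1

This is a standard expander argument. Let $H$ be the union of the graphs of $D$ independent random permutations of $[n]$. One permutation misses a given $I\times J$ with probability at most $(1-\gamma)^{\gamma n}\le e^{-\gamma^2n}$. The probability that $H$ misses some such product is therefore at most $4^ne^{-2n}<1$. ∎

### Proof of Lemma 2

Let $I=\{i:Z_i=1\}$ and $J=\{j:Q_j=\emptyset\}$. A link starting in $I$ is crowded, and a link ending in $J$ is not. So $H$ misses $I\times J$. As $|I|\ge\gamma n$, Lemma 1 gives $|J|<\gamma n$. Hence $I\cup J$ meets at most $5\gamma n\Delta\le\eta m/2$ constraints.

For $i\notin I\cup J$ we have $|P_i|\le1$ and $Q_i\neq\emptyset$. Choose $a_i$ with $P_i\subseteq\{a_i\}$, and choose $b_i\in Q_i$. Choose the remaining $a_i,b_i$ arbitrarily.

The assignment $a\star b$ violates at least $\eta m/2$ constraints $C$ that avoid $I\cup J$. For each of them, $B_C=1$ if $a_C\in S_C$, and $A_C=1$ otherwise. ∎

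### Proof of Theorem 3

Fix a rational $0<\tau\le\delta/12$. Implied constants depend only on $\delta,\eta,\Delta$. Notice that $n,m,q\le d$.

**A monotone function on the Boolean cube.** Take $\kappa=\eta/4$ in (1). Compose $\Phi_0$ with a steep logistic function centred at $-\kappa/4$, and approximate the result in $C^1([0,1]^3)$ by a rational polynomial. Since $[0,1]^3\setminus O$ is compact, we obtain a fixed polynomial $\Phi:[0,1]^3\to(0,1)$ such that:

- $\Phi(0,0,0)>1-\tau$ and $\Phi(0,0,1)<\tau$;
- $-\partial_a\Phi$, $\partial_b\Phi$ and $\partial_z\Phi$ are positive outside $O$.

Put $F(S)=\Phi(A(S),B(S),Z(S))$. Adding one coordinate to $S$ changes at most $\Delta$ bits $A_C$, at most $\Delta$ bits $B_C$ and at most one bit $Z_i$. So it moves $(A,B,Z)$ along a segment of length $O(1/n)$.

For large $n$ this segment avoids $O$. Otherwise we would have $\gamma\le Z(S)\le4\gamma$ and $A(S)+B(S)<\eta/2$, contrary to Lemma 2. Along the segment, $a$ does not increase and $b,z$ do not decrease. Thus $F$ is monotone. Also, $F(x^+(\omega))>1-\tau$ and $F(x^-(\omega))\le\Phi(0,0,1)<\tau$.

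**A short expansion.** For $G\subseteq[d]$, let $e_G(S)=\mathbf 1[S\cap G=\emptyset]$. Then $e_Ge_{G'}=e_{G\cup G'}$. Call a function *short* if it is a sum of $d^{O(1)}$ terms $\pm e_G$. Sums of polynomially many short functions are short, and so are products of boundedly many.

A link block has at most $2q^2+2$ *states*: empty, a specified point, crowded within a specified line, or none of these. Each state has a short indicator. Indeed, $\mathbf 1[S_h\subseteq V]$ is a single $e_G$ for any $V\subseteq\mathbb F^2$, and for a point $p$ and a line $\ell$,
$$\mathbf 1[S_h=\{p\}]=\mathbf 1[S_h\subseteq\{p\}]-\mathbf 1[S_h=\emptyset],$$
$$\mathbf 1[S_h\subseteq\ell,\ |S_h|\ge2]=\mathbf 1[S_h\subseteq\ell]-\mathbf 1[S_h=\emptyset]-\sum_{p\in\ell}\mathbf 1[S_h=\{p\}].$$
The indicator of the last state is one minus the sum of the others.

Each of $A_C,B_C,Z_i$ involves at most $\Delta D$ link blocks. Once their states are fixed, $A_C$ has the form $e_G$, $B_C$ has the form $1-e_G$, and $Z_i$ is constant. So all these bits are short. Since $\Phi$ is fixed,
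$$F=\sum_Gc_Ge_G$$
with $d^{O(1)}$ terms. The coefficients have numerators and a common denominator of magnitude $d^{O(1)}$.

**Extension to the real cube.** Let $\lambda=\lceil\ln(d/\tau)\rceil$. For $x\in[0,1]^d$, let the random set $S_x$ contain each coordinate $l$ independently with probability $1-e^{-\lambda x_l}$. Then
$$f_0(x):=\mathbb E\,F(S_x)=\sum_Gc_G\exp\Big(-\lambda\sum_{l\in G}x_l\Big).\tag{4}$$
This function takes values in $[0,1]$. It is monotone, because for $x\le y$ we can couple the sets so that $S_x\subseteq S_y$. At Boolean points it differs from $F$ by at most $de^{-\lambda}\le\tau$.

**Conversion to ReLU.** Interpolate $y\mapsto e^{-\lambda y}$ on $[0,d]$ on a grid of mesh $d^{-O(1)}$, with values rounded to precision $d^{-O(1)}$. We can do this so that values and slopes have error at most $\tau/(d\sum_G|c_G|)$. The interpolant is a constant plus a linear combination of $d^{O(1)}$ ReLUs.

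Substituting it into (4) changes $f_0$ by a function that is bounded by $\tau$ and is $(\tau/d)$-Lipschitz in each coordinate. Adding $\frac\tau d\,\mathrm{ReLU}(\sum_lx_l)$ therefore gives a monotone network $f_1$ with one hidden layer and $|f_1-f_0|\le2\tau$.

Finally, $f=(f_1+2\tau)/(1+4\tau)$ takes values in $[0,1]$ and is within $4\tau$ of $f_0$. It belongs to $\mathcal S_d(k)$ for a constant $k$, and it satisfies $f(x^+(\omega))\ge1-6\tau$ and $f(x^-(\omega))\le6\tau$. ∎

### Proof of Lemma 4

This is also a standard random construction. Split the variables into five equal groups. For each group independently, choose a uniformly random ten-to-one map from the $2n$ equations onto the group. This gives each equation its five variables.

For a set $T$ of $s\le24W$ equations, expose its $5s$ variables one at a time. Each repeats an earlier one with conditional probability at most $10s/n$. If there are fewer than $2s$ repeats, at least $s$ variables occur exactly once, so $|\partial T|\ge s$. Hence (3) fails with probability at most
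$$\sum_{s=1}^{24W}\binom{2n}{s}2^{5s}\Big(\frac{10s}{n}\Big)^{2s}\le\sum_{s=1}^{24W}\Big(\frac{6400\,e\,s}{n}\Big)^s<1.$$

The left-hand sides take at most $2^n$ values in $\mathbb F_2^{2n}$. A Hamming ball of relative radius $1/10$ has at most $2^{0.94n}$ points. So some right-hand side lies outside the balls around all these values. ∎

### Proof of Lemma 5

Expectations are over a uniform pair in $X_0\times Y_0$. For a variable $i$, put $\varphi_i=(-1)^{z_i}$. For a link $h$, put $\varphi_h=q\,\mathbf 1[h\text{ is incident}]-1$. For a set $U$ of sites, put $\varphi_U=\prod_{v\in U}\varphi_v$.

**Mixing.** We claim that for every rectangle $R\subseteq X_0\times Y_0$ and every $U$ disjoint from $K$,
$$|\mathbb E[\mathbf 1_R\,\varphi_U]|\le\varepsilon^{|U|}.\tag{5}$$

Define the *normalized norm* of a square matrix as its spectral norm divided by its number of rows. It is multiplicative under tensor products. The matrix of $\varphi_i$ is a Hadamard matrix and has normalized norm $2^{-t/2}$.

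For links, let $\mathsf I$ be the $q^2\times q^2$ point-line incidence matrix, $\mathsf J$ the all-ones matrix, and $\mathsf V$ the positive semidefinite matrix indicating that two points have the same abscissa. Counting lines through two points gives $\mathsf I\mathsf I^\top=q\,\mathrm{Id}+\mathsf J-\mathsf V$. Therefore
$$(q\mathsf I-\mathsf J)(q\mathsf I-\mathsf J)^\top=q^2(q\,\mathrm{Id}-\mathsf V)\preceq q^3\,\mathrm{Id}.$$
Once the values at the endpoints of $h$ are fixed, the matrix of $\varphi_h$ is a square submatrix of $q\mathsf I-\mathsf J$ with $q^22^{-t}$ rows. Its normalized norm is at most $2^tq^{-1/2}=2^{-t/2}$.

Let $U'$ consist of $U$ and those endpoints of its links that lie outside $K$. Then $K\cup U'$ is closed, $|U'|\le3|U|$, and on $X_0\times Y_0$ the product $\varphi_U$ depends only on the values on $U'$. By spreadness, $\mathbb E[\mathbf 1_R\varphi_U]$ equals the uniform average of
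$$\rho(\omega_{U'})\,\rho'(\omega'_{U'})\,\varphi_U$$
for two functions satisfying $0\le\rho,\rho'\le(2M)^{3|U|}$.

In this average, condition on the values of both seeds at all endpoints of links in $U$. The factors $\varphi_i$ at those endpoints become constant signs. At least $|U|/3$ factors remain, and they form a tensor product. The average is therefore at most $(2M)^{6|U|}2^{-t|U|/6}$ in absolute value. This proves (5).

**A signed weight.** By (3), if $|K^*|\le6W$, then every member of $\mathcal T_{K^*}$ has at most $|K^*|$ equations. Thus $\mathcal T_{K^*}$ is a group under symmetric difference.

All pairs in $X_0\times Y_0$ have the same values on $K$. Suppose, for a contradiction, that they are consistent on $K$. Define
$$w=\frac1{|\mathcal T_K|}\Big(\sum_{|T|\le12W}\chi_T\Big)\prod_{h\in H\setminus K}(1+\varphi_h).\tag{6}$$

**The total weight is large.** On $X_0\times Y_0$ we have $\chi_T=\pm\varphi_{\partial T\setminus K}$ with a fixed sign. If two sets $T,T'$ in the sum give the same $\partial T\setminus K$, then $\partial(T\triangle T')\subseteq K$, and (3) gives $T\triangle T'\in\mathcal T_K$. So each product occurs at most $|\mathcal T_K|$ times. The empty product occurs exactly $|\mathcal T_K|$ times, always with a plus sign by consistency.

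Hence $w=\sum_Uc_U\varphi_U$, summed over $U$ disjoint from $K$, with $c_\emptyset=1$ and $|c_U|\le1$. By (5) and $\varepsilon\le1/(4N)$,
$$\mathbb E\,w\ge2-(1+\varepsilon)^N\ge\tfrac12.\tag{7}$$

**Each rectangle has small weight.** Let $R$ be a rectangle of the partition, with label $K^*$. Consider a pair in $R$ at which the product over links in (6) is nonzero. Its links outside $K$ are incident, and so are those in $K$, by consistency. Since the pair is inconsistent on $K^*$, the character $T\mapsto\chi_T$ is nontrivial on $\mathcal T_{K^*}$. It therefore sums to zero over every coset of that group.

So, without changing $w$ on $R$, we may delete from (6) all cosets of $\mathcal T_{K^*}$ that lie entirely in $\{T:|T|\le12W\}$. Every remaining $T$ has $|T|>6W$, and hence $|\partial T\setminus K|\ge W$ by (3).

Expanding what remains gives at most $2^m2^N\le4^N$ terms $\varphi_U$, each with $|U|\ge W$ and a coefficient of absolute value at most one. By (5), $|\mathbb E[\mathbf 1_Rw]|\le4^N\varepsilon^W$. Summing over the partition,
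$$\mathbb E\,w\le N^{6N}4^N\varepsilon^W=4^{-N},$$
which contradicts (7). ∎

### Proof of Lemma 6

Call a closed set $K$ a *core* of $\omega\in X$ if the $K$-fibre of $\omega$ contains a $K$-spread subset of $X$ on which $g^+\ge g^+(\omega)$.

For closed $K$ and an integer $b\ge0$, define safety by downward induction on $|K|$. A seed $\omega\in X$ is *$(K,b)$-safe* if it has a core $K'\supseteq K$ such that:

- $s:=|K'\setminus K|\le b$;
- $\omega$ is $(K'',b-s)$-safe for every closed $K''\supsetneq K'$.

**Most seeds are safe.** We claim that in every $K$-fibre $\Lambda$, the set $E$ of seeds of $X$ that are not $(K,b)$-safe has relative measure
$$\mu\le\beta(K,b):=(4N)^{N-|K|}M^{-b}.\tag{8}$$

Assume this for all strictly larger closed sets and all budgets, and let $E\ne\emptyset$. Choose a closed $K'\supseteq K$ and a $K'$-fibre $\Lambda'\subseteq\Lambda$ that maximize
$$M^{-|K'\setminus K|}\,|E\cap\Lambda'|/|\Lambda'|.$$
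Put $s=|K'\setminus K|$. The set $E'=E\cap\Lambda'$ has relative measure at least $\mu M^s$ in $\Lambda'$. If $s>b$, then $\mu\le M^{-s}$ and (8) holds. So assume $s\le b$.

Let $E^+$ and $E^-$ be the parts of $E'$ on which $g^+$ is respectively at least and at most a median of $g^+$ on $E'$. Each contains at least half of $E'$. By maximality, fixing $j\ge1$ further sites to reach a closed set multiplies the relative measure of $E'$ by at most $M^j$. It multiplies that of $E^+$ by at most $2M^j\le(2M)^j$. Thus $E^+$ is $K'$-spread, and $K'$ is a core of every seed in $E^-$.

These seeds are not $(K,b)$-safe. So each fails to be $(K'',b-s)$-safe for some closed $K''\supsetneq K'$. There are at most $N^j$ such sets with $j$ additional sites. Applying the induction hypothesis in each $K''$-fibre of $\Lambda'$ gives
$$\tfrac12\mu M^s\le\sum_{j\ge1}N^j(4N)^{N-|K'|-j}M^{s-b}\le\tfrac13\beta(K,b)M^s.$$
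This proves (8). When $K$ contains all sites there is no $K''$, and the same argument shows that $E$ is empty, which starts the induction.

Let $X'$ be the set of $(\emptyset,W)$-safe seeds. Define cores, safety and $Y'$ in the same way from $Y$ and $-g^-$. Since $\beta(\emptyset,W)=2^{-W}$, the number of removed seeds is as required.

**Agreeing on a core.** Two players hold $\omega\in X'$ and $\omega'\in Y'$. They start with $K=\emptyset$ and a budget of $W$ each. In each round, each player announces a core containing $K$ that witnesses safety, chosen by a fixed rule, and pays for the sites it adds to $K$.

If the two cores agree, the players stop. Otherwise $K$ becomes their union, which is closed and strictly larger than before. A player whose last core equals the new $K$ repeats it at no cost. A player whose last core is smaller is, by definition, safe for the new $K$ with the remaining budget. So the process can always continue.

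The players add at most $2W$ sites in total. They therefore stop within $2W+1$ rounds, at a common core of size at most $2W$.

Each announcement depends only on the player's own seed and on earlier announcements. Hence the pairs with a given transcript form a rectangle, which we label by the common core. A transcript is determined by the first round, if any, in which each player announces each site. There are at most $(2W+2)^{2N}\le N^{2N}$ transcripts. ∎

### Proof of Theorem 10

We use the quasi-linear PCP theorem [24], combined with the standard reduction to bounded occurrence [25], in the following form.

> There are constants $\eta>0$, $\Delta\ge3$ and $b$, and a polynomial-time map from 3-CNF formulas with $L$ clauses to 3-CNF formulas with $O(L\log^bL)$ clauses in which every variable occurs at most $\Delta$ times. It maps satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $\eta$-unsatisfiable ones.

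Take $k$ from Theorem 3. Apply this map and encode the resulting system as in Section 4.2, so that $d=O(L\log^bL)$. Systems of bounded size can be decided directly. For all others:

- if the formula is satisfiable, then $\operatorname{adv}(g_\theta)\le0$ for every $\theta$, by Lemma 9;
- if it is unsatisfiable, then $\operatorname{adv}(g_\theta)\ge\delta$ for some $\theta$ with $|\theta|\le s(d)$, by Theorem 3 and (2).

Let $s^*$ be the largest value of $s(d)$ that can arise. For each $n$, the seed space is fixed, and there are $2^{O(n\log n)}$ systems and fewer than $2^{s^*+1}$ strings $\theta$. By Hoeffding's inequality and a union bound, some list of $O((s^*+n\log n)/\delta^2)$ seeds estimates all the corresponding advantages within $\delta/8$.

Hard-wire these lists, the link sets and the evaluation circuits for all relevant $n$, $d$ and $|\theta|$. The nondeterministic circuit guesses $\theta$, computes the empirical advantage within $\delta/8$, and accepts if the result is at least $\delta/2$. It accepts exactly the unsatisfiable formulas and has size polynomial in $L$ and $s^*$. ∎

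### Proof of Corollary 11

Item 1 implies item 2 immediately, and item 2 implies item 3 by Theorem 10.

Assume item 3. Non-monotonicity of a rational ReLU network $f$ is in $\mathsf{NP}$: guess the activation patterns at two points, and test by linear programming whether they are realized by some $x\le y$ with $f(x)>f(y)$. So monotone networks have certificates of polynomial length that polynomial-size circuits can check. Let $\theta$ encode a network and a certificate. Let $g_\theta$ be that network if the check succeeds, and zero otherwise. This architecture satisfies item 1.

Finally, if size $2^{d/\log^{b+1}d}$ sufficed for all large $d$, Theorem 10 would give nondeterministic circuits of size $2^{O(L/\log L)}$ for unsatisfiability, contrary to the assumption. ∎
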